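# A Short Proof of Convergence for a Simultaneous Scheme for Inclusion and Equilibrium Problems with Nonexpansive Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract** Jolaoso, Ogbuisi, Oyewole, Mewomo and Cholamjiak stated a strong convergence theorem for two coupled viscosity iterations in a reflexive, strictly convex and smooth Banach space with a weakly continuous duality mapping. Their proof takes for granted that the equilibrium resolvents are nonexpansive. We give a short proof of the theorem under this assumption, which is automatic in Hilbert spaces, and we remove their regularity condition on the step sizes. The proof examines a single subsequence and uses neither asymptotic regularity nor uniform convexity. Some additional assumption is unavoidable: we show that the statement as printed fails in every space of this class which is not a Hilbert space.

**MSC:** 47H06; 47H09; 47J25; 49J40

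**Keywords:** simultaneous scheme; accretive operator; equilibrium problem; viscosity approximation; sunny nonexpansive retraction

## 1. Introduction

Let $E$ be a real reflexive, strictly convex and smooth Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. A possibly set-valued operator $A$ with domain in $C$ is *accretive* if $\langle x'-y',J(x-y)\rangle\ge0$ whenever $x'\in Ax$ and $y'\in Ay$. It is *$m$-accretive* if, in addition, $I+\lambda A$ has range $E$ for every $\lambda>0$. Its resolvent $J^A_\lambda=(I+\lambda A)^{-1}:E\to C$ is then nonexpansive, with fixed point set $\mathcal N(A)=A^{-1}(0)$.

For a bifunction $\Theta:C\times C\to\mathbb R$, let $EP(\Theta)$ be the set of $x\in C$ with $\Theta(x,y)\ge0$ for all $y\in C$. The usual assumptions are that, for all $x,y,z\in C$,

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
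- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Under these assumptions, for $x\in E$ and $r>0$ there is exactly one $z\in C$ such that
$$\Theta(z,y)+\tfrac1r\langle y-z,Jz-Jx\rangle\ge0,\qquad\forall y\in C; \tag{1.1}$$
see [19]. This point is denoted by $T_r^\Theta x$. By (1.1), $T_r^\Theta x=x$ if and only if $x\in EP(\Theta)$.

Halpern's iteration [7] and Moudafi's viscosity method [15] have the form
$$x_{n+1}=a_nf(x_n)+(1-a_n)Tx_n,$$
where $T$ is nonexpansive and $f$ is a constant or a contraction, respectively. Zegeye and Shahzad [21] applied the former to a convex combination of resolvents. Coupled pairs of viscosity iterations were studied in Hilbert spaces by Maingé [12] and by Kraikaew and Saejung [10].

In 2021, Jolaoso et al. [9] considered $m$-accretive operators $A_1,\dots,A_N$ and bifunctions $\Theta_1,\dots,\Theta_M$ satisfying (A1)–(A4), with
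$$F_1=\bigcap_{k=1}^N\mathcal N(A_k)\ne\emptyset,\qquad F_2=\bigcap_{i=1}^M EP(\Theta_i)\ne\emptyset.$$
For contractions $f,g:C\to C$ and $x_0,y_0\in C$, their scheme is
$$\begin{cases}x_{n+1}=a_nf(y_n)+(1-a_n)S_nx_n,\\ y_{n+1}=a_ng(x_n)+(1-a_n)W_ny_n,\end{cases} \tag{1.2}$$
where
$$S_n=\alpha_0I+\sum_{k=1}^N\alpha_kJ^{A_k}_{\lambda_n},\qquad W_n=\beta_0I+\sum_{i=1}^M\beta_iT^{\Theta_i}_{r_n}. \tag{1.3}$$
The weights are positive and $\sum_{k=0}^N\alpha_k=\sum_{i=0}^M\beta_i=1$. The parameters $a_n\in(0,1)$ and $\lambda_n,r_n>0$ satisfy

- (i) $\liminf\lambda_n>0$ and $\liminf r_n>0$;
- (ii) $a_n\to0$ and $\sum a_n=\infty$;
- (iii) $\sum|a_n-a_{n-1}|<\infty$ or $|a_n-a_{n-1}|/a_n\to0$.

Theorem 3.3 of [9] asserts that, if $E$ has a weakly continuous duality mapping, then $x_n\to\hat x=Q_1f(\hat y)$ and $y_n\to\hat y=Q_2g(\hat x)$. Here $Q_1$ and $Q_2$ are the sunny nonexpansive retractions of $C$ onto $F_1$ and $F_2$.

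The proof given there has two gaps. First, the estimate [9, (3.9)] treats $S_n$ as independent of $n$. Second, [9, (3.1)] uses the property

- (H) every $T^{\Theta_i}_{r_n}$ is nonexpansive on $C$,

which holds in Hilbert spaces but does not follow from (A1)–(A4) in general. The second gap cannot be closed: **the printed theorem is false in every non-Hilbert space of the class considered** (Proposition 3.6).

In this paper we prove the full conclusion under (H), for arbitrary parameters satisfying (i) and (ii). In particular, we prove the printed statement, with no added hypothesis, in every space in which it is true. Condition (iii) is not needed. We also prove the existence of $Q_1,Q_2,\hat x,\hat y$, which [9] presupposes.

The closest earlier argument we know is that of Aoyama and Toyoda [1]. They treat one sequence under (ii), allow variable resolvent parameters, and pass to viscosity iterations by Suzuki's comparison technique [18]. Their proof combines strongly nonexpansive sequences, the so-called NST condition, a quoted convergence theorem for the implicit path, Maingé's lemma [13] and the usual lemma on recursive inequalities. Its application to resolvents assumes uniform convexity.

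Our proof invokes none of these results, and it never shows that $\|x_{n+1}-x_n\|$ or $\|x_n-S_nx_n\|$ tends to zero. We select one subsequence along which the error approaches its upper limit and barely decreases. Weak convergence along this subsequence bounds the limiting error of each sequence by that of its anchor, $f(y_n)$ or $g(x_n)$. The coupling then takes one line.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A *gauge* is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Its duality mapping $j=J_\varphi$ is given by $j0=0$ and $jx=\varphi(\|x\|)Jx/\|x\|$ for $x\ne0$. Thus $j$ is odd, $\|jx\|=\varphi(\|x\|)$ and $\langle x,jx\rangle=\|x\|\varphi(\|x\|)$. From now on we assume that $j$ is *weakly continuous*, that is, $v_n\rightharpoonup v$ implies $jv_n\rightharpoonup jv$.

We use the following textbook facts [5]. The mapping $J$ is strictly monotone, and $J(tx)=tJx$ for $t\in\mathbb R$. The function $\Phi(x)=\int_0^{\|x\|}\varphi(t)\,dt$ is strictly convex with Gâteaux derivative $j$, so
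$$\langle y-x,jx\rangle\le\Phi(y)-\Phi(x). \tag{2.1}$$
A retraction $Q$ of $C$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ whenever $u\in C$, $t\ge0$ and $Qu+t(u-Qu)\in C$.

The first lemma is a known identity [6, 11].

**Lemma 2.1.** *If $v_n\rightharpoonup v$, then $\Phi(v_n-w)-\Phi(v_n-v)\to\Phi(v-w)$ for every $w\in E$.*

*Proof.* Put $h=v-w$. The difference equals $\int_0^1\langle h,j(v_n-v+th)\rangle\,dt$. By bounded convergence, it tends to $\int_0^1\langle h,j(th)\rangle\,dt=\Phi(h)$. ∎

The second is a discrete analogue of the fluctuation lemma for differential equations [8]. Related subsequence principles appear in [13, 17] and [2, Lemma 3.1].

**Lemma 2.2.** *Let $\{d_n\}$ be a bounded real sequence with $L=\limsup d_n$, and let $a_n>0$ with $\sum a_n=\infty$. Then, along some subsequence of indices $n$,*
$$d_{n+1}\to L\quad\text{and}\quad d_n\le d_{n+1}+\varepsilon_na_n,\quad\text{where }0<\varepsilon_n\to0.$$

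*Proof.* Fix $\varepsilon>0$. If $d_{n+1}\le\max\{L-\varepsilon,\ d_n-\varepsilon a_n\}$ held for all $n\ge m$, induction would give $d_{n+1}\le\max\{L-\varepsilon,\ d_m-\varepsilon\sum_{k=m}^na_k\}$, and hence $L\le L-\varepsilon$. So the inequality fails for infinitely many $n$. Choose increasing indices at which it fails for $\varepsilon=1,\frac12,\frac13,\dots$. ∎

## 3. Main Results

In the next two lemmas we assume (i), (ii) and (H), and $(U_n,F)$ stands for either $(S_n,F_1)$ or $(W_n,F_2)$. Write (1.3) as $U_n=\sum_k\gamma_kR_n^k$ with $R_n^0=I$. Each $R_n^k$, and hence $U_n$, is a nonexpansive self-mapping of $C$ which fixes every point of $F$.

The first lemma combines the familiar strict convexity argument for convex combinations (see [21]) with Minty's choice of a resolvent as a test point [14].

**Lemma 3.1.** *Let $p\in F$, and let $\{v_n\}\subset C$ be bounded, where $n$ runs through an infinite set of indices. If $\|v_n-p\|-\|U_nv_n-p\|\to0$, then a subsequence of $\{U_nv_n\}$ converges weakly to a point of $F$.*

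*Proof.* Put $z_n^k=R_n^kv_n$, so that $z_n^0=v_n$ and $\|z_n^k-p\|\le\|v_n-p\|$. Pass to a subsequence along which $z_n^k\rightharpoonup z^k\in C$ and $\Phi(z_n^k-z^k)\to\delta_k$ for every $k$. Then $U_nv_n\rightharpoonup z:=\sum_k\gamma_kz^k$. By Lemma 2.1,
$$\ell_k:=\lim\Phi(z_n^k-p)=\delta_k+\Phi(z^k-p),\qquad\text{and}\qquad \ell_k\le\ell_0.$$
The hypothesis gives $\Phi(U_nv_n-p)\to\ell_0$. So Lemma 2.1 and convexity yield
$$\ell_0=\lim\Phi(U_nv_n-z)+\Phi(z-p)\le\sum_k\gamma_k\delta_k+\Phi(z-p)\le\sum_k\gamma_k\ell_k\le\ell_0.$$
Equality holds throughout. In the second inequality, strict convexity forces $z^k=z$ for all $k$. Equality in the third then gives $\delta_k=\delta_0$. Fix $k\ge1$ and write $z_n=z_n^k$. By Lemma 2.1 again,
$$v_n\rightharpoonup z,\qquad z_n\rightharpoonup z,\qquad\lim\Phi(v_n-w)=\lim\Phi(z_n-w)\quad\forall w\in E. \tag{3.1}$$
It remains to show that $z$ solves the $k$-th problem.

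*Case I: $z_n=J^A_{\lambda_n}v_n$.* Let $w=J_1^Az$. Then $z-w\in Aw$ and $(v_n-z_n)/\lambda_n\in Az_n$. By accretivity, (2.1) and (3.1),
$$\lambda_n\langle z-w,j(z_n-w)\rangle\le\langle v_n-z_n,j(z_n-w)\rangle\le\Phi(v_n-w)-\Phi(z_n-w)\to0.$$
By (i) and weak continuity, $\langle z-w,j(z-w)\rangle\le0$. Hence $z=w$, that is, $z\in\mathcal N(A)$.

*Case II: $z_n=T^\Theta_{r_n}v_n$.* By (3.1), $\|v_n\|$ and $\|z_n\|$ have a common limit $\rho$. So $Jv_n$ and $Jz_n$ have a common weak limit, namely $\rho\,jz/\varphi(\rho)$ if $\rho>0$ and $0$ if $\rho=0$. Let $w=T_1^\Theta z$. By (A2) and (1.1),
$$r_n\Theta(w,z_n)\le\langle w-z_n,Jz_n-Jv_n\rangle\le\langle w,Jz_n-Jv_n\rangle+\|z_n\|\big(\|v_n\|-\|z_n\|\big)\to0.$$
By (A4), $\Theta(w,\cdot)$ is weakly lower semicontinuous, so (i) gives $\Theta(w,z)\le0$. The definition of $w$ now gives $\langle z-w,Jz-Jw\rangle\le\Theta(w,z)\le0$. Hence $z=w$, that is, $z\in EP(\Theta)$. ∎

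Part (a) of the next lemma follows Browder's argument [3] and uses the classical description of sunny nonexpansive retractions by an inequality [4, 16], which we reprove. Part (b) is the estimate behind the theorem.

**Lemma 3.2.** *(a) There is a unique sunny nonexpansive retraction $Q$ of $C$ onto $F$. For $u\in C$, the point $p=Qu$ satisfies*
$$\langle u-p,j(q-p)\rangle\le0,\qquad\forall q\in F. \tag{3.2}$$

*(b) If $\{u_n\},\{v_n\}\subset C$ are bounded and $v_{n+1}=a_nu_n+(1-a_n)U_nv_n$ for all $n$, then*
$$\limsup\|v_n-Qu\|\le\limsup\|u_n-u\|,\qquad\forall u\in C.$$

*Proof.* Let $u,v\in C$, $q\in F$ and $w=a_nu+(1-a_n)U_nv$. Pairing $w-q$ with $j(w-q)$ and using $\|U_nv-q\|\le\|v-q\|$, we get
$$\big(\|w-q\|-(1-a_n)\|v-q\|\big)\,\varphi(\|w-q\|)\le a_n\langle u-q,j(w-q)\rangle. \tag{3.3}$$

(a) By the contraction principle, there is $w_n\in C$ with $w_n=a_nu+(1-a_n)U_nw_n$. By (3.3),
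$$\|w_n-q\|\,\varphi(\|w_n-q\|)\le\langle u-q,j(w_n-q)\rangle,\qquad\forall q\in F. \tag{3.4}$$
Thus $\{w_n\}$ is bounded and $w_n-U_nw_n=a_n(u-U_nw_n)\to0$. By Lemma 3.1, $w_n\rightharpoonup p\in F$ along a subsequence. Taking $q=p$ in (3.4) shows that this convergence is strong. Passing to the limit in (3.4) gives $\langle p-q,j(p-q)\rangle\le\langle u-q,j(p-q)\rangle$, which is (3.2).

Suppose that $p,p'\in F$ satisfy (3.2) for $u,u'$, respectively. Adding the two inequalities, with $q=p'$ and $q=p$, gives $\langle p-p',j(p-p')\rangle\le\langle u-u',j(p-p')\rangle$. Hence $\|p-p'\|\le\|u-u'\|$, and (3.2) defines a nonexpansive mapping $Q:u\mapsto p$. It fixes the points of $F$. It is sunny because (3.2) is preserved when $u-p$ is multiplied by $t\ge0$.

Conversely, let $Q'$ be any sunny nonexpansive retraction onto $F$, and let $p=Q'u$. Then $\Phi(p-q)\le\Phi(p+t(u-p)-q)$ for $q\in F$ and $t\in[0,1]$. Differentiating at $t=0$ gives (3.2), so $Q'=Q$.

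(b) Put $p=Qu$, $d_n=\|v_n-p\|$, $L=\limsup d_n$ and $K=\limsup\|u_n-u\|$. Restrict $n$ to the subsequence given by Lemma 2.2. Since $v_{n+1}-U_nv_n\to0$, both ends of
$$\|U_nv_n-p\|\le d_n\le d_{n+1}+\varepsilon_na_n$$
tend to $L$. By Lemma 3.1 we may therefore assume that $U_nv_n$, and hence $v_{n+1}$, converges weakly to some $z\in F$. Also $d_{n+1}-(1-a_n)d_n\ge a_n(d_{n+1}-\varepsilon_n)$. Applying (3.3) to $u_n,v_n,p$ and dividing by $a_n$, we obtain
$$\big(d_{n+1}-\varepsilon_n-\|u_n-u\|\big)\,\varphi(d_{n+1})\le\langle u-p,j(v_{n+1}-p)\rangle.$$
In the limit, $(L-K)\varphi(L)\le\langle u-p,j(z-p)\rangle\le0$ by (3.2). Hence $L\le K$. ∎

The convergence theorem follows.

**Theorem 3.3.** *Let $E$ be a real reflexive, strictly convex and smooth Banach space with a weakly continuous duality mapping $J_\varphi$. Let $C\subset E$ be nonempty, closed and convex, and let $f,g:C\to C$ be contractions with common constant $\theta<1$. Let $A_1,\dots,A_N$ be $m$-accretive with domains in $C$, let $\Theta_1,\dots,\Theta_M$ satisfy (A1)–(A4), and suppose that $F_1$ and $F_2$ are nonempty. Assume (i), (ii) and (H).*

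*Then the sunny nonexpansive retractions $Q_1,Q_2$ of $C$ onto $F_1,F_2$ exist, and there is exactly one pair $(\hat x,\hat y)$ with*
$$\hat x=Q_1f(\hat y),\qquad\hat y=Q_2g(\hat x).$$
*For all $x_0,y_0\in C$, the sequences defined by (1.2)–(1.3) converge strongly to $\hat x$ and $\hat y$, respectively.*

*Proof.* The retractions exist by Lemma 3.2(a). The two equations say that $\hat x$ is the unique fixed point of the contraction $Q_1fQ_2g$ and that $\hat y=Q_2g(\hat x)$. Put
$$R=\max\Big\{\|x_0-\hat x\|,\ \|y_0-\hat y\|,\ \frac{\|f(\hat y)-\hat x\|}{1-\theta},\ \frac{\|g(\hat x)-\hat y\|}{1-\theta}\Big\}.$$
If $\|x_n-\hat x\|\le R$ and $\|y_n-\hat y\|\le R$, then $\|f(y_n)-\hat x\|\le\theta R+(1-\theta)R=R$. Hence $\|x_{n+1}-\hat x\|\le R$, and likewise $\|y_{n+1}-\hat y\|\le R$. So both sequences are bounded.

Apply Lemma 3.2(b) first with $u_n=f(y_n)$, $u=f(\hat y)$, and then with $u_n=g(x_n)$, $u=g(\hat x)$. This gives
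$$\limsup\|x_n-\hat x\|\le\theta\limsup\|y_n-\hat y\|,\qquad\limsup\|y_n-\hat y\|\le\theta\limsup\|x_n-\hat x\|.$$
Since $\theta<1$, both upper limits are zero. ∎

**Remark 3.4.** The full strength of (H) was used only to construct $w_n$ in Lemma 3.2(a). If $Q_2$ is assumed to exist, as in [9], then it satisfies (3.2) by the last paragraph of the proof of (a). In that case (H) may be weakened to $\|T^{\Theta_i}_{r_n}x-p\|\le\|x-p\|$ for all $i$, $n$, $x\in C$ and $p\in F_2$.

The next two results determine the spaces in which the printed statement of [9] is valid.

**Corollary 3.5.** *If $E$ is a Hilbert space, Theorem 3.3 holds without assuming (H), and $Q_1,Q_2$ are the metric projections.*

*Proof.* Let $z=T_r^\Theta x$ and $z'=T_r^\Theta x'$. Add the two inequalities (1.1), with $y=z'$ and $y=z$. By (A2), $\|z-z'\|^2\le\langle z-z',x-x'\rangle$, so (H) holds. With $j=I$, inequality (3.2) says that $p$ is the point of $F$ nearest to $u$. ∎

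**Proposition 3.6.** *Let $E$ be as in Theorem 3.3, and suppose that its norm is not induced by an inner product. Then there are data satisfying (iii) and all hypotheses of Theorem 3.3 except (H), for which $\{y_n\}$ is constant and lies outside $F_2$.*

*Proof.* Suppose first that there are $z_1,z_2\in E$, with midpoint $q$, such that the functionals $\xi_i=Jq-Jz_i$, $i=1,2$, are linearly independent. On $C=E$ define
$$\Theta_i(x,y)=\big(1+\langle x-z_i,\xi_i\rangle\big)\langle y-x,\xi_i\rangle,\qquad i=1,2.$$
These bifunctions are continuous and affine in $y$, and $\Theta_i(x,y)+\Theta_i(y,x)=-\langle x-y,\xi_i\rangle^2$. So (A1)–(A4) hold. The set $EP(\Theta_i)$ is the hyperplane $\langle x-z_i,\xi_i\rangle=-1$, and $F_2\ne\emptyset$ by independence.

Since $\Theta_i(z_i,y)+\langle y-z_i,Jz_i-Jq\rangle=0$ for all $y$, we have $T_1^{\Theta_i}q=z_i\ne q$. In particular, $q\notin F_2$. However, for $r_n=1$ and $\beta_0=\beta_1=\beta_2=\frac13$,
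$$W_nq=\tfrac13(q+z_1+z_2)=q.$$
Take $N=1$, $A_1=I$, $\alpha_0=\alpha_1=\frac12$, $\lambda_n=1$, $a_n=\frac1{n+2}$, $f=g\equiv q$ and $x_0=y_0=q$. Then $y_n=q$ for every $n$.

It remains to find $z_1,z_2$; see [20] for a related characterization of Hilbert spaces. Suppose that no such pair exists, so that $Jz_1$, $Jq$ and $Jz_2$ are always collinear. Let $x,y$ be linearly independent. Then so are $Jx,Jy$, because $J$ is injective and homogeneous. The pairs $(2x,2y)$ and $(2x,-2y)$ give real numbers $s,t$ with
$$J(x+y)=(1+s)Jx+(1-s)Jy,\qquad J(x-y)=(1+t)Jx-(1-t)Jy.$$
We use coordinates with respect to $Jx,Jy$. The pair $(x+y,x-y)$ shows that $(s,1-s)$ and $(t,t-1)$ are dependent, so $s+t=2st$. The pair $(y+x,y-x)$ shows that $(1+s,-s)$ and $(-1-t,-t)$ are dependent, so $s+t=-2st$. Hence $s=t=0$, and
$$\|x+y\|^2+\|x-y\|^2=\langle x+y,Jx+Jy\rangle+\langle x-y,Jx-Jy\rangle=2\|x\|^2+2\|y\|^2.$$
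This identity is trivial for dependent $x,y$. So the parallelogram law holds in $E$, a contradiction. ∎

**Remark 3.7.** For a concrete instance, take $\mathbb R^2$ with the $\ell^4$ norm, $z_1=(2,0)$ and $z_2=(0,2)$. With $c=1/\sqrt2$, we get $\xi_1=(c-2,c)$ and $\xi_2=(c,c-2)$, which are independent. Here $F_2$ is a single point, so $Q_2$ exists. Assuming the existence of the retractions therefore does not rescue the printed statement.

## 4. Applications

### 4.1. Convex Minimization Problem and Equilibrium Problem

Let $E$ be a Hilbert space, and let $\phi_1,\dots,\phi_N:C\to\mathbb R$ be convex and lower semicontinuous with a common minimizer. Extend them by $+\infty$ outside $C$. Each $\partial\phi_k$ is then $m$-accretive with domain in $C$, and its zeros are the minimizers of $\phi_k$. Take $A_k=\partial\phi_k$ in Corollary 3.5. If $F_2\ne\emptyset$ and (i), (ii) hold, then $\{x_n\}$ converges strongly to a common minimizer and $\{y_n\}$ to a common equilibrium point. This gives [9, Theorem 4.1] without condition (iii).

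### 4.2. Two Systems of Inclusion Problems

Let $E$ be as in Theorem 3.3, and let $B_1,\dots,B_M$ be $m$-accretive operators with domains in $C$ and a common zero. Replace $T^{\Theta_i}_{r_n}$ by $J^{B_i}_{r_n}$ in (1.3), and $F_2$ by $\bigcap_i\mathcal N(B_i)$. All resolvents are now nonexpansive, and both families fall under Case I of Lemma 3.1. The same proof gives the conclusion of Theorem 3.3 under (i) and (ii), with no counterpart of (H) to assume.
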